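# Exponential Barriers between Threshold-Linear Networks with One Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic regimes of competitive threshold-linear networks (TLNs) are distinguished by their sets of fixed point supports, and a change of weights moves a network between regimes through support bifurcations. We ask how many fixed points must be created in order to deform one simple network into another. On three neurons, generic networks with the same graph and the same supports can be joined without any bifurcation. In high dimension this fails almost as badly as possible. For every large $n$ we construct $2^{n-O(\log^{30}n)}$ generic networks on $n$ neurons that share the same graph and the same support for their unique, stable fixed point. Every path of competitive networks between two of them, provided it avoids an explicit set of codimension $n-1$, contains a network with at least $2^{n-O(\log^{30}n)}$ fixed points, counting unstable ones. The path may change the graph and the inputs. The proof builds a network that tests its own weights.

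## 1. Introduction

A threshold-linear network on $n$ neurons is the dynamical system
$$\dot x_i=-x_i+\Big[\sum_{j\ne i}W_{ij}x_j+b_i\Big]_+,\qquad i=1,\dots,n.$$
All networks in this paper are *competitive*: $W_{ii}=0$, $W_{ij}<0$ for $i\neq j$, and $b_i>0$. The *support* of a fixed point is the set of its positive coordinates, and $\operatorname{FP}(W,b)$ is the collection of all supports, stable or not [4].

*Graphs and support bifurcations*

Curto, Langdon and Morrison [6] attach to a network the directed graph with an edge $j\to i$ when $s^{ji}_i=b_jW_{ij}+b_i>0$. They study how $\operatorname{FP}(W,b)$ changes among the networks with a given graph. The elementary changes are *persistent* bifurcations, in which one support replaces another, and *non-smooth folds*, in which two supports appear or disappear together. For $n=3$ they compute the bifurcation graph of each directed graph, with one node for each dynamic regime, and prove that it is connected.

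Connectedness does not say what a journey between two networks costs. Suppose both networks have the same graph and just one fixed point, with the same support. Can we pass from one to the other without a fold? If not, how many fixed points must be present at once along the way?

**Definition 1.1.** A *modulation* is a continuous path of competitive networks along which, for each neuron $j$, the $n-1$ quantities $s^{ji}_i$ ($i\ne j$) never vanish all at once.

The excluded set has codimension $n-1$. Any path inside the open set of networks with a given graph is a modulation. So is any path that changes the graph one edge at a time, when $n\ge3$. We make no claim about paths that meet the excluded set.

*A barrier of almost maximal height*

In dimension three the journey is free (Lemma 2.2). Our main result concerns large $n$.

**Theorem 1.1.** *For all sufficiently large $n$ there are a number $N\ge 2^{n-O(\log^{30}n)}$, a directed graph $G$ on $n$ nodes, a node $\nu$, and at least $N$ generic competitive networks with graph $G$, with the following properties.*

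1. *Each network has exactly one fixed point. It is stable and has support $\{\nu\}$.*
2. *Every modulation between two of the networks contains a network with $|\operatorname{FP}|\ge N$.*
3. *The same holds for every modulation from one of the networks to a network in which $\nu$ receives an edge from every other node.*

*In (2), if the supports change only through finitely many persistent bifurcations and folds, then at least $N-1$ of these are folds.*

Since $|\operatorname{FP}|\le 2^n-1$ always, the exponent is optimal up to its error term. Part (3) applies to the acyclic robust motifs of [5] with target $\nu$, whose only support is also $\{\nu\}$.

*Earlier work*

Realization spaces of oriented matroids and polytopes can be disconnected [9, 11, 1]. Those results prescribe an entire chirotope or face lattice. Here only a graph and one support are prescribed, and the path may violate both.

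Fixed points of a TLN solve a linear complementarity problem [3]. For such problems, and for two-player games, particular homotopies are known to be expensive. Murty [12] gave exponential examples in parametric linear programming. Goldberg, Papadimitriou and Savani [8] showed that the linear tracing procedure can reverse direction exponentially often. These bounds concern a prescribed path, while Theorem 1.1 concerns all modulations and counts fixed points that exist simultaneously. We know of no earlier bound of this kind.

We borrow three devices: the encoding of binary variables by complementarity [2], random tournaments in which small sets are dominated [7], and the fact that an affine function cannot compute parity [10].

In Section 2 we put networks into a normal form and settle dimension three. Section 3 constructs the networks. In Section 4 we show that every perturbation of a certain small size creates fixed points, and in Section 5 we deduce Theorem 1.1.

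## 2. The reduced system of a threshold-linear network

In this section we remove the parameters that do not affect supports. Put
$$p_{ij}=\frac{s^{ji}_i}{b_ib_j}=\frac1{b_j}+\frac{W_{ij}}{b_i}\quad(i\ne j),\qquad p_{jj}=0.$$

**Definition 2.1.** A *system* is a list of affine functions $F_i(x)=c_i+\sum_{j\ne i}F_{ij}x_j$ with $c_i>0$. A *solution* is a vector $x$ such that, for every $i$,
$$F_i(x)\ge0\quad\text{and}\quad x_i\in\{0,F_i(x)\}.$$
Neuron $i$ is *on* if $x_i>0$.

Fix a positive vector $c$, and for each $j$ fix an index $o(j)\ne j$. If $p_{o(j)j}<0$ for all $j$, the *reduced system* of $(W,b)$ has constant terms $c$ and coefficients
$$F_{ij}=\frac{c_i}{c_j}\Big(\frac{p_{ij}}{p_{o(j)j}}-1\Big).\tag{2.1}$$
In particular $F_{o(j)j}=0$.

**Lemma 2.1.** *Each nonzero solution of the reduced system gives a fixed point with the same support. All fixed points arise this way, provided that replacing $c$ by $\lambda c$ with $\lambda\le0$ leaves no nonzero solution. Moreover, every system with constant terms $c$ and $F_{o(j)j}=0$ is the reduced system of a network in which $j\to i$ exactly when $c_jF_{ij}<-c_i$.*

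*Proof.* Let $a_{ij}=(I-W)_{ij}/b_i>0$, so that $p_{ij}=a_{jj}-a_{ij}$. The fixed points are the vectors $\xi\ge0$ with $(a\xi)_i\ge1$ for all $i$ and equality on the support. Set $\xi_j=x_j/(c_j|p_{o(j)j}|)$ and $\mu=\sum_ja_{o(j)j}\xi_j$. For every real $\lambda$, (2.1) gives
$$\lambda c_i+\sum_{j\ne i}F_{ij}x_j-x_i=c_i\big((a\xi)_i-\mu+\lambda\big).$$
If $x\neq0$ is a solution, take $\lambda=1$. On the support we get $\mu-1=(a\xi)_i>0$, so $\xi/(\mu-1)$ is a fixed point. If $\xi$ is a fixed point, take $\lambda=\mu-1$. The hypothesis forces $\lambda>0$, and $x/\lambda$ is a solution.

For the last claim take $b=c$ and $p_{ij}=-\kappa(1+c_jF_{ij}/c_i)$. The weights $W_{ij}=b_i(p_{ij}-1/b_j)$ are negative for small $\kappa>0$. ∎

**Lemma 2.2.** *Two generic networks on three neurons with the same graph and the same supports are joined by a modulation that changes neither.*

*Proof.* In the plane $\mathbb R^3/\mathbb R(1,1,1)$, let $u_i$ be the image of the $i$-th unit vector and $p_j$ the image of the $j$-th column of $p$. By the description of fixed points above, $\sigma$ is a support exactly when the vectors $p_j$ ($j\in\sigma$) and $u_i$ ($i\notin\sigma$) have a nonnegative dependence that is positive on $\sigma$. So only the directions of the $p_j$ matter.

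The graph confines the angle $\phi_j$ of $p_j$ to an open interval of length less than $\pi$, in which $p_j$ is never parallel to a $u_i$ with $i\ne j$. Supports can therefore change only where two vectors $p_j,p_k$ point in opposite directions. For each pair $j,k$ this happens on at most one plane $\phi_j-\phi_k=\text{const}$. When it does, $\{j,k\}$ is a support on exactly one side of the plane. Hence the two networks lie in the same convex cell of angles.

Shrink the columns of $p$ until competitiveness is automatic. Then interpolate $b$, the lengths and the angles. ∎

**Example 2.1.** The construction uses three kinds of neurons.

- A neuron with $F_i=1$ is a *bit*: it takes the values $0$ and $1$.
- Let $\gamma$ be an integer affine function of bits. A neuron with $F_i=1+2\gamma$ is a *guard*: it enforces $\gamma\ge0$.
- Take two bits, called *pattern bits*. For $q\in\{0,1\}^2$ let $d_q$ be their Hamming distance from $q$, written as an affine function, and let $|q|=q_1+q_2$. Given affine functions $g$ and $\ell$, consider four neurons with
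$$F_q=g+d_q+(-1)^{|q|}\ell.$$
Suppose $g=-\eta$ with $\eta>0$ small. The current pattern $q$ and a neighboring pattern together require $\eta\le(-1)^{|q|}\ell\le1-\eta$. So there is no solution with $\ell$ an integer. When $\ell=0$, however, only one inequality fails, and it fails only by $\eta$.

## 3. A network that tests its own weights

In this section we build a system with only two solutions and very many near-solutions of the kind just described. It consists of modules. An *armed* module rejects every state, many of them narrowly. A *ready* module produces small integer outputs, which an armed module can inspect at high gain. An *idle* module is silent.

Let $n$ be large, and put
$$L=\lceil\log_2n\rceil,\qquad K=2^{L^2},\qquad\eta=2^{-L^3}.$$
Every fixed power of $n$ is $o(K)$, and every fixed power of $K$ is $o(\eta^{-1/3})$. All implied constants are absolute.

*Modules*

There are $r=C_0L$ modules, where $C_0$ is a large integer constant. They form a tournament: of any two modules, exactly one is *above* the other. We require that any set of at most $90$ modules has at least $2^{-91}r$ modules above all of its members. A random tournament has this property for large $r$, by the Chernoff and union bounds.

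Let $Z$ be a module with the most modules below it, and give it depth $0$. The modules below $Z$ have depth $1$ and *parent* $Z$. By the choice of $Z$, each remaining module is below some module of depth $1$. We choose one as its parent and give it depth $2$. Put $M_T=K^{2+\operatorname{depth}T}$.

A *register* is a set of bits $a$ with weights $\omega_a$, containing six bits of each weight $\pm2^k$ for $k$ in an interval. Each module $T$ contains:

- a register with $\eta\le|\omega_a|\le M_T/4$, its *gate*;
- a register with $1\le|\omega_a|\le 2^{3L}K$, its *counter*;
- two pattern bits;
- $2r+2$ further bits, its *flags*;
- four *outputs* $(T,q)$, $q\in\{0,1\}^2$, which are not bits.

Write $\Phi$ for the sum of the flags of all modules, and
$$g_T=M_T+2+\sum_{a\in\text{gate}}\omega_ax_a.$$
Let $\tau$ be a gate state with exactly four bits on, each of weight $-M_T/4$. It has $g_T=2$. Let $\tau^*$ be $\tau$ together with two bits of weight $-1$ and one of weight $-\eta$. It has $g_T=-\eta$. We call $T$

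- *idle* if at most two gate bits are on, so that $M_T/2\le g_T\le2M_T$;
- *ready* if its gate is within Hamming distance $3$ of $\tau$ and $g_T\in\{1,2\}$;
- *armed* if its gate is $\tau^*$.

*Guards*

An assignment of the bits is *legal* if:

- (L1) every module is idle, ready or armed;
- (L2) no three non-idle modules form a cyclic triangle;
- (L3) every module with at least three flags on is armed;
- (L4) $\Phi\ge(2r+1)x_a$ for every bit $a$ of every module.

These conditions can be written as $O(L^{30})$ inequalities. A gate has $O(L^3)$ bits and $O(L^9)$ allowed states. For (L1), use one clause to forbid each minimal prefix that extends to no allowed state. For (L2), use one clause for each bad triple of allowed states. For (L3), use one clause for each triple of flags of a module and each of its gate bits.

Each clause, and each inequality in (L4), has the form $\gamma\ge0$, where $\gamma$ is an integer affine function with $\gamma(0)\ge0$ and $|\gamma|\le n$ on bits. We add a guard for each.

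We also add a neuron $\nu$ and one further guard. The remaining $m=n-O(L^{30})$ neurons are bits, called *spectators*. The further guard has $\gamma=\sum_{a\in\theta}x_a$, where $\theta$ is an arbitrary set of spectators. It forbids nothing, and serves only to distinguish our networks from one another.

*Reading*

The *scope* of a bit or output of a module is that module. The scope of a guard is the set of modules whose non-flag bits occur in it. Spectators have empty scope, and $\nu$ has scope $\{Z\}$. Every scope has at most three modules. We say that $T$ is *above a neuron* if it is above every module in that neuron's scope.

**Lemma 3.1.** *Each module can be assigned a set of neurons that it "reads" so that:*

1. *a module reads only neurons that it is above;*
2. *each parent reads all outputs of its children;*
3. *for any set $J$ of at most $30$ neurons and any $J'\subseteq J$, some module is above all of $J$ and reads, among $J$, exactly $J'$.*

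*Proof.* Make the choices forced by (1) and (2), and make the others by independent fair coins. Given $J$, at least $2^{-91}r-90$ modules are above all of $J$ and have no forced choice on $J$. Each succeeds with probability at least $2^{-30}$, independently. There are $n^{O(1)}$ pairs $(J,J')$, so a union bound applies when $C_0$ is large. ∎

By the pigeonhole principle there are integers $0\le m_T\le m$ and a set $Y\subseteq\{0,1\}^m$ of spectator states with
$$|Y|\ge 2^m/(n+1)^r,\tag{3.1}$$
such that each $T$ reads exactly $m_T$ spectators that are on in each $y\in Y$. Define
$$\ell_T=K\Big(\sum_{j\text{ read by }T}x_j-m_T\Big)+\sum_{a\in\text{counter}}\omega_ax_a.$$
The system $F=F^\theta$ is completed by
$$F_{(T,q)}=g_T+d_q+(-1)^{|q|}\ell_T,\qquad F_\nu=1+20n\Phi-2\sum_{j}x_j.$$
The last sum runs over the spectators, the guards and the outputs of $Z$.

All constant terms $c_i$ are at least $1$ and do not depend on $\theta$. All coefficients are $K^{O(1)}$ in size. We take $o(j)$ to be a spectator other than $j$, so $F_{o(j)j}=0$. By Lemma 3.1(1), no two neurons depend on each other:
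$$F_{ij}\ne0\ \Longrightarrow\ F_{ji}=0.\tag{3.2}$$

**Lemma 3.2.** *The only solutions of $F$ are $0$ and the unit vector $e_\nu$, and $F_i(e_\nu)>0$ for all $i$. If $c$ is replaced by $\lambda c$ with $\lambda\le0$, there is no nonzero solution.*

*Proof.* Let $x$ be a solution. Its bits are legal. The inequality $x_\nu\le F_\nu(x)$ bounds $x_\nu$, the guards and the outputs of $Z$ by $21n^2$.

For each $T$, the four inequalities $F_{(T,q)}\ge0$ give $|\ell_T|\le g_T+2$. So the outputs of a non-idle module are at most $8$. The counter contributes at most $96Kn^3$ to $|\ell_T|$, so every neuron read by $T$ is at most $3M_T/K$. By Lemma 3.1(2), outputs of depth $d=0,1,2$ are at most $X_d$, where
$$X_0=21n^2,\qquad X_1=3K,\qquad X_2=3K^2.$$

Suppose all coordinates are at most $X_d$, as is true for $d=2$. An idle module $T$ of depth $d$ then has $|\ell_T|\le M_T/4$, so $F_{(T,q)}\ge M_T/4>X_d$. Its outputs must be off. Thus all outputs of depth $d$ are at most $8$, and the argument can be repeated with $d-1$. We conclude that every idle module has its outputs off.

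Suppose a flag is on. By (L4) and (L3), some module is armed. By (L2), the non-idle modules are linearly ordered. Let $T$ be the lowest armed one, so that the non-idle modules below it are ready.

By induction along this order, those modules have integer outputs, and $\ell_T$ is an integer. Indeed, a module reads only bits, guards, outputs of modules below it, and possibly $\nu$. It reads $\nu$ only if it is above $Z$, and then $x_\nu$ is an integer too. This contradicts Example 2.1.

So all flags are off. By (L4), all bits of all modules are off, and hence so are all outputs. A spectator or guard that is on has value at least $1$ and would make $F_\nu$ negative. This leaves $0$ and $e_\nu$. Both are solutions, with every $F_i$ positive.

For $\lambda<0$, a bit has no admissible value. For $\lambda=0$, the bits and then the guards vanish. The outputs satisfy $0\le x_{(T,q)}\le(-1)^{|q|}\ell_T$ for both parities, so they vanish as well. Finally $x_\nu=0$. ∎

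A *null set* in a register is a set of two or three bits whose weights sum to zero. Null sets will allow us to compare weights of very different sizes.

**Lemma 3.3.** *Suppose a set of bits contains at least two of each weight $\pm2^k$, for $k$ in an interval. Let $a_0$ have the largest absolute weight. For each bit $a$, the vector $e_a-(\omega_a/\omega_{a_0})e_{a_0}$ is a linear combination of indicator vectors of null sets, with coefficients of total absolute value $O(1)$.*

*Proof.* If $a$ and $a'$ have opposite weights, then $e_a+e_{a'}$ is such an indicator. If they have equal weights, then $e_a-e_{a'}$ is a difference of two. Suppose $\omega_{a''}=2\omega_a$. Using the null set with weights $\omega_a,\omega_a,-2\omega_a$, we write $e_a-\frac12e_{a''}$ as a combination of total size $O(1)$. Iterate, and sum the geometric series. ∎

## 4. Probes and non-smooth folds

In this section we show that every perturbation of size $\eta^{2/3}$ turns a near-solution into a solution. Fix $\theta$ and $y\in Y$. A *non-bit* is a guard, an output or $\nu$. For an affine function $u$, we write $u_j$ for its coefficient of $x_j$.

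**Definition 4.1.** A vector $x\ge0$ is a *probe* for the module $T$ if:

- (P1) its bits are legal, and its spectators differ from $y$ in at most two places;
- (P2) $T$ is armed and $\ell_T(x)=0$; every other module $A$ is either idle, or is ready and below $T$ with $|\ell_A(x)|\le g_A(x)-1$;
- (P3) at most two non-bits are on; for each such $i$, the module $T$ is above $i$, the neuron $i$ is not an output of an idle module, and $x_i=F_i(x)$.

There are finitely many probes. In a probe, $F_i(x)\ge1$ unless $i$ is an output of $T$, and every nonzero coordinate lies in $[1,21n^2]$. If $T$ has pattern $q$, then $F_{(T,q)}(x)=-\eta$, while the other three outputs of $T$ have $F_i(x)\ge1-\eta$. We call $(T,q)$ the *critical* output. Changing the pattern bits of $T$ gives another probe.

The *base probe* $x^T$ has spectators $y$, the gate of $T$ at $\tau^*$, all flags of $T$ on, and every other coordinate zero. By the next lemma, probes can be built freely.

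**Lemma 4.1.** *Let $S$ be a set of at most two non-bits, with $T$ above each. Call a module involved if it has an output in $S$. Prescribe all bits except the counters of $T$ and of the involved modules. Assume that (P1) holds, $T$ is armed, the involved modules are ready, and the others are idle. Then these bits extend to a probe for $T$ in which $S$ is the set of non-bits that are on, and $\ell_A=0$ for each involved $A$.*

*Proof.* We treat the involved modules and the other members of $S$ in an order in which nothing depends on a later choice. Of two modules, the lower comes first. A guard comes before $\nu$. A guard or $\nu$ comes before a module exactly when that module is above it.

Give a guard or $\nu$ its value $F_i$. For a module $A$, the part of $\ell_A$ outside the counter is an integer of size at most $Kn^3$. Cancel it using its binary expansion, and then give the outputs of $A$ in $S$ their values. Set the counter of $T$ last, in the same way. Counters do not affect legality, because $\Phi\ge2r+1$. ∎

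Now consider a perturbed system $\tilde F_i=F_i+\delta_i$, where $\delta_i(x)=\sum_j\delta_{ij}x_j$ and
$$\delta_{jj}=\delta_{o(j)j}=0,\qquad\max_{i,j}|\delta_{ij}|=\eta^{2/3}.\tag{4.1}$$
For a probe $x$ with support $\sigma$, let $D(x)$ be the vector supported on $\sigma$ that satisfies
$$D_i(x)=\delta_i(x)+\sum_jF_{ij}D_j(x)\qquad(i\in\sigma).$$
This is the first-order displacement of $x$. By (3.2) and (P3), the matrix $(F_{ij})_{i,j\in\sigma}$ has cube zero, so $D$ is well defined. For a bit $a$ we have $D_a(x)=x_a\delta_a(x)$. If $k$ is the critical output, put
$$f(x)=\delta_k(x)+\sum_jF_{kj}D_j(x).$$

**Lemma 4.2.** *If $f(x)>2\eta$, then $\tilde F$, and every system close enough to it, has a solution with the same support as $x$.*

*Proof.* The inverse of $I-(F_{ij})_{i,j\in\sigma}$ has entries of size $K^{O(1)}$. Hence the equations $\tilde x_i=\tilde F_i(\tilde x)$, $i\in\sigma$, are nonsingular. Their solution supported on $\sigma$ is
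$$\tilde x=x+D(x)+O(K^{O(1)}\eta^{4/3}).$$
Thus $\tilde F_k(\tilde x)=-\eta+f(x)+o(\eta)>0$, and $\tilde F_i(\tilde x)\ge\frac12$ for all $i\ne k$. These inequalities are strict, so they survive small changes of the system. ∎

**Theorem 4.1.** *For every $\delta$ satisfying (4.1), some probe has $f(x)>2\eta$.*

For the rest of the section, suppose instead that $f\le2\eta$ on all probes. Put
$$\varepsilon=\max\big(\eta,\ \max_x|f(x)|\big),$$
and write $X\approx X'$ when $|X-X'|\le n^{O(1)}\varepsilon$. We first bound errors in terms of $\varepsilon$, gaining a factor $K$. We then use this gain to show that $\varepsilon=O(\eta)$. Finally we show that all of $\delta$ is too small to satisfy (4.1).

For each module $T$, define
$$u_{T,q}(x)=\delta_{(T,q)}(x)+\sum_{a\in\tau^*}\omega_a\delta_a(x),\qquad h_T(x)=\sum_j\ell_{T,j}D_j(x),$$
where the first sum is over the gate of $T$. Let $u_T=u_{T,00}$. On probes for $T$ with pattern $00$,
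$$f=u_T+h_T.\tag{4.2}$$
The armed module has pattern $00$ unless we say otherwise.

**Lemma 4.3.** *We have $K\delta_{ij}\approx0$ for every bit $i$ and every neuron $j$. Moreover, there are numbers $\alpha_{T,i}$ of size at most $K^{O(1)}\eta^{2/3}$ with the following property. If $x$ is a probe for $T$, and $i$ is the only non-bit that is both on and read by $T$, then*
$$K\big(D_i(x)-\alpha_{T,i}x_i\big)\approx0.\tag{4.3}$$

*Proof.* For the first claim, let $i'=o(j)$. We may assume that $i,i',j$ are distinct.

*Step 1: $j$ is a bit.* By Lemma 3.1, choose $T$ above $i,i',j$ that reads $i$ and $i'$ but not $j$. Let $R^\pm$ be counter bits of $T$ of weights $\pm K$. Consider three changes $v$ to $x^T$, each preserving $\ell_T=0$:

- turn on both $R^+$ and $R^-$;
- toggle $i$ and turn on the appropriate $R^\pm$;
- toggle $i'$ and turn on the appropriate $R^\pm$.

Let $v'$ toggle $j$. The vectors $x^T$, $x^T+v$, $x^T+v'$ and $x^T+v+v'$ are probes. On them,
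$$f(x)=u_T(x)+\sum_a\ell_{T,a}x_a\delta_a(x).$$
Since $u_T$ is linear and $\ell_{T,j}=0$, the second difference gives
$$\sum_a\ell_{T,a}v_a\delta_{aj}\approx0.\tag{4.4}$$
Together, the three choices of $v$ yield
$$K\delta_{ij}\approx K\delta_{R^+j}\approx K\delta_{R^-j}\approx K\delta_{i'j}=0.$$

*Step 2: the function $u_T$.* Let $T$ be any module. On probes with only bits on, Step 1 gives $h_T\approx0$, and so $u_T\approx0$. Add null sets to the counter in $x^T$. Lemma 3.3 then gives a number $\beta_T$, of size at most $K^{O(1)}\eta^{2/3}$, such that $u'_T=u_T-\beta_T\ell_T$ has coefficients $\approx0$ on the counter.

Next toggle any other bit $a$ outside the gate and pattern of $T$, compensating with $R^\pm$ if $T$ reads $a$. The result is a probe. This includes the case where $a$ is a flag of $T$, since $2r+1$ flags remain on. Hence $u'_{T,a}\approx0$. Also $u'_T(x^T)\approx0$. So (4.2) shows that every probe for $T$ satisfies
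$$\sum_{j\text{ non-bit}}u'_{T,j}x_j+h_T(x)\approx0.\tag{4.5}$$

*Step 3: $j$ is a non-bit.* We prepare three assignments of bits before choosing $T$. Start with spectators $y$ and all other bits off. Toggle nothing, or $i$, or $i'$.

If $j$ is an output of a module $A$, we also make $A$ ready with $\ell_A=0$, keeping the assigned value of $i$. For the gate, use $\tau$ if that gives $i$ the right value. Otherwise, either exchange $i\in\tau$ for an unused bit of equal weight, or add $i\notin\tau$ together with an unused bit of opposite weight. After this, $\ell_A$ is $0$, $\pm K$ or $\omega_i$. It can be cancelled by at most one counter bit other than $i$.

Fewer than $30$ neurons have been named, including $j$. Choose $T$ above all of them, reading only $i$ and $i'$ among them. Arm $T$, turn on its flags, and turn on $j$. In the first assignment, let the counter of $T$ be either empty or $\{R^+,R^-\}$. In the other two, use the appropriate $R^\pm$. This gives four probes.

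In each of them, (4.5), Step 1 and $x_j\ge1$ give
$$u'_{T,j}+\sum_{a\text{ bit}}\ell_{T,a}x_a\delta_{aj}\approx0.$$
Subtracting the first of these relations from the other three gives (4.4) again. Thus $K\delta_{ij}\approx0$.

*Step 4: the formula (4.3).* We now have $KD_a\approx0$ for every bit $a$ in every probe. So the bits contribute $\approx0$ to $h_T$. Suppose $T$ is above a non-bit $j$ and does not read it. Applying (4.5) to a probe in which $j$ is the only non-bit on gives $u'_{T,j}\approx0$. Now (4.5) gives (4.3), with $\alpha_{T,i}=-u'_{T,i}/K$. ∎

The next lemma is the heart of the proof. The hypothesis $f\le2\eta$ is one-sided, so a perturbation might escape by making every module reject more strongly. This cannot happen, because the amount by which one module rejects is measured, at gain $K$, by the modules above it.

**Lemma 4.4.** $\varepsilon\le7\eta$.

*Proof.* Fix a module $A$. Let $e_q$ be the vector that changes its pattern from $00$ to $q$, and define the affine function
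$$U(x)=\sum_qu_{A,q}(x+e_q).$$
Let $x$ be a probe for $A$ with pattern $00$. Then
$$f(x+e_q)=u_{A,q}(x+e_q)+(-1)^{|q|}h_A(x+e_q)-\sum_a\delta_a(x+e_q),$$
where $a$ runs over the pattern bits that are on. No neuron that is on depends on these bits. So $h_A(x+e_q)$ is affine in $q$, and its alternating sum vanishes. By Lemma 4.3,
$$K\Big(\sum_qf(x+e_q)-U(x)\Big)\approx0.\tag{4.6}$$
We will prove that $KU(x)\approx0$.

*Step 1: measuring $U$.* A *frame* is a probe $z$ for another module $T$ such that:

- $T$ reads the four outputs of $A$ and neither of its pattern bits;
- $A$ has gate $\tau$, pattern $00$ and $\ell_A(z)=0$;
- at most one non-bit $j$ is on, and if so, $A$ is above $j$ and $T$ does not read $j$;
- no module is ready except $A$ and, if $j$ is an output, the module of $j$.

Let $t$ be a ready gate state of $A$ that agrees with $\tau$ on all bits with $|\omega_a|>1$. Write $g(t)\in\{1,2\}$ for its value of $g_A$. Obtain $z(t)$ from $z$ by setting the gate of $A$ to $t$ and resetting the counter of $T$, by binary expansion, so that the four vectors
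$$z(t,q)=z(t)+e_q+g(t)\,e_{(A,q)}$$
are probes for $T$. One counter state serves for all four $q$, by the first condition on a frame.

The gate states $t$ and $\tau^*$ differ only on bits with $|\omega_a|\le1$. So Lemma 4.3 gives, at $x=z(t,q)$,
$$K\Big(D_{(A,q)}(x)-u_{A,q}(x)-(-1)^{|q|}h_A(x)\Big)\approx0.$$
The function $h_A$ involves the neurons occurring in $\ell_A$, together with those on which $j$ depends. None of these changes its value as $t$ and $q$ vary. Hence a single linear form computes $h_A$ on all the vectors $z(t,q)$. It follows that $\sum_q(-1)^{|q|}h_A(z(t,q))$ is a constant multiple of $g(t)$.

Summing (4.3) over the four outputs therefore gives
$$K\big(U(z(t))-\alpha g(t)\big)\approx0,$$
where $\alpha$ does not depend on $t$ and $|\alpha|\le K^{O(1)}\eta^{2/3}$.

The allowed differences $t-\tau$ include every null set of bits with $|\omega_a|\le1$, and also a single bit of weight $-1$. By Lemma 3.3, we can write
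$$\tau^*=\sum_t\lambda_tt,\qquad\sum_t\lambda_t=1,\qquad\sum_t|\lambda_t|=O(1).$$
Fix these coefficients, and put $\bar z=\sum_t\lambda_tz(t)$. Since $\sum_t\lambda_tg(t)=-\eta$ and $K|\alpha|\eta\le\eta\le\varepsilon$, we obtain
$$KU(\bar z)\approx0.\tag{4.7}$$
The vector $\bar z$ agrees with $z$ except in two places. The gate of $A$ is $\tau^*$, and the counter of $T$ has real entries of size $O(1)$. In particular $\ell_A(\bar z)=0$.

*Step 2: the coefficients of $U$.* Start from spectators $y$ and all other bits off, and consider changes $v$ of two kinds:

- turn on a null set in the counter of $A$;
- toggle one bit outside the gate, pattern and counter of $A$, compensating with one counter bit of $A$ if $A$ reads it.

Choose $T$ as in the first condition on a frame, above the bits changed by $v$ and reading none of them. Let $z$ be $x^T$ with the gate of $A$ set to $\tau$ and the counter of $T$ adjusted. Both $z$ and $z+v$ are frames. They use the same counter states of $T$, so their barred vectors differ by exactly $v$. By (4.7),
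$$K\sum_aU_av_a\approx0.$$
By Lemma 3.3 there is a number $\beta$ such that $U'=U-\beta\ell_A$ satisfies $KU'_a\approx0$ for every bit $a$ outside the gate and pattern of $A$.

Let $x^\circ$ have the gate of $A$ at $\tau^*$ and every other coordinate zero. Applying (4.7) to one of the frames just used gives $KU'(x^\circ)\approx0$.

Finally, let $j$ be a non-bit with $A$ above $j$. Choose $T$ as in the first condition on a frame, above $j$ and not reading it. Apply Lemma 4.1 with $S=\{j,(A,00)\}$, giving $A$ gate $\tau$ and pattern $00$. Switch the output of $A$ off and readjust the counter of $T$. The result is a frame with $z_j\ge1$. So (4.7) gives $KU'_j\approx0$.

*Step 3: conclusion.* A probe $x$ for $A$ with pattern $00$ differs from $x^\circ$ only in the coordinates treated in Step 2. Since $\ell_A(x)=0$, we get $KU(x)\approx0$. By (4.6),
$$\Big|\sum_qf(x+e_q)\Big|\le n^{O(1)}\varepsilon/K\le\varepsilon/10.$$
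Each of the four terms is at most $2\eta$, so each is at least $-6\eta-\varepsilon/10$. Every probe occurs in such a sum, for some $A$. Hence $\varepsilon\le6\eta+\varepsilon/10$. ∎

*Proof of Theorem 4.1.* Write $X\sim X'$ when $|X-X'|\le K^{O(1)}\eta$. By Lemmas 4.3 and 4.4, $\delta_{aj}\sim0$ for every bit $a$ and every $j$. It remains to treat the row of a non-bit $i$.

Let $T$ read $i$, and put $\psi=\delta_i-\alpha_{T,i}F_i$. By (4.3),
$$\psi(x)\sim0\tag{4.8}$$
on every probe for $T$ in which $i$ is the only non-bit on. Our starting probe of this kind is $x^T$ with $i$ turned on and the counter of $T$ adjusted. If $i$ is an output of $A$, it has the gate of $A$ at $\tau$ and the counter of $A$ empty.

First let $a$ be a bit with $F_{ia}=0$. Choose $T$ above $a$ that reads $i$ but not $a$. Toggling $a$ in the starting probe requires no other change. So (4.8) gives $\delta_{ia}\sim0$.

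Now let $T$ be any module that reads $i$. The function $F_i$ involves no non-flag bit of $T$. By the previous paragraph, $\psi_a\sim0$ for all such bits. We may therefore readjust the counter of $T$ freely when comparing instances of (4.8).

Suppose that $i$ is an output of $A$. To the counter of $A$ we may add any null set. We may also add one bit of weight $1$, which (P2) permits because $g_A=2$. Lemma 3.3 gives $\psi_a\sim0$ on this counter. To the gate of $A$ we may add any null set disjoint from $\tau$, or one bit of weight $-1$. We may also exchange a bit of $\tau$ for another of the same weight. So $\psi_a\sim0$ on this gate too.

Whether or not $i$ is an output, each remaining bit can be toggled by itself, with the counters and $x_i$ readjusted. Thus $\psi_a\sim0$ for all bits $a$. By (4.8), the constant term $\psi(0)=-\alpha_{T,i}c_i$ is also $\sim0$. Since $c_i\ge1$, we conclude that $\alpha_{T,i}\sim0$, and that $\delta_{ia}\sim0$ for every bit $a$.

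Finally, let $j\ne i$ be another non-bit. Choose $T$ above both that reads $i$ but not $j$. By Lemma 4.1 there is a probe with both on. Now (4.3) gives
$$0\sim D_i\sim\delta_{ij}x_j+F_{ij}D_j.$$
If $F_{ij}=0$, this shows that $\delta_{ij}\sim0$. Otherwise $F_{ji}=0$ by (3.2), so $\delta_{ji}\sim0$ by the case just treated. Then $D_j\sim\delta_{ji}x_i\sim0$, and again $\delta_{ij}\sim0$.

Every entry of $\delta$ is therefore at most $K^{O(1)}\eta<\eta^{2/3}$ in absolute value. This contradicts (4.1). ∎

## 5. Barriers between networks

In this section we return from systems to networks. Theorem 4.1 supplies a new solution for each $y\in Y$, and these solutions together form the barrier.

*Proof of Theorem 1.1.* Put $N=2^m/(n+1)^{r+2}$. Since $m=n-O(L^{30})$ and $r=O(L)$, we have $N\ge2^{n-O(\log^{30}n)}$.

For each set $\theta$ of spectators, let $\mathcal U_\theta$ be the set of networks whose reduced system is defined and has all coefficients within distance less than $\eta^{2/3}$ of those of $F^\theta$. These $2^m$ sets are open. They are pairwise disjoint, because different systems $F^\theta$ differ by $2$ in some coefficient.

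*The networks.* Lemma 2.1 gives a network with reduced system $F^\theta$. By Lemma 3.2 it has exactly one fixed point, with support $\{\nu\}$, and all the inequalities at this fixed point are strict.

Nearby networks have the same property. Indeed, their fixed points are bounded and can accumulate only at this one, and a singleton supports at most one fixed point. The Jacobian there has $-1$ as its only eigenvalue, so the fixed point is stable.

Only the row of one guard depends on $\theta$, and its coefficients are nonnegative. By Lemma 2.1, all $2^m$ networks have the same graph $G$. Decrease the off-diagonal weights slightly, so that any vanishing $s^{ji}_i$ becomes negative, and then perturb generically. We obtain one generic network with graph $G$ in each $\mathcal U_\theta$. This proves (1).

*The barrier.* Consider a modulation that starts in $\mathcal U_\theta$ and leaves it, and look at the first exit time. Before that time the ratios $p_{ij}/p_{o(j)j}$ are bounded, by (2.1). If $p_{o(j)j}$ vanished at the exit time, the whole $j$-th column of $p$ would vanish. Definition 1.1 excludes this. So the reduced system at the exit time is defined, and it equals $F^\theta+\delta$ with $\delta$ as in (4.1).

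For each $y\in Y$, Theorem 4.1 and Lemma 4.2 give a nonzero solution whose set of active spectators is within Hamming distance $2$ of $y$. Any one support arises in this way from at most $n^2$ choices of $y$. By (3.1) and Lemma 2.1, the network at the exit time has at least $N$ fixed point supports. Lemma 4.2 shows that the same is true at all nearby times.

The sets $\mathcal U_\theta$ are disjoint, so (2) follows. For (3), let $a$ be a flag. Throughout $\mathcal U_\theta$ the coefficient $F_{\nu a}$ is positive, so (2.1) gives $p_{\nu a}<0$. Thus $a\to\nu$ is never an edge in $\mathcal U_\theta$, and a modulation as in (3) must leave this set.

Finally, a persistent bifurcation preserves $|\operatorname{FP}|$ and a fold changes it by two. In (2) the count rises from $1$ to at least $N$ and returns to $1$. This takes at least $N-1$ folds. ∎

**Remark 5.1.** All the networks in Theorem 1.1 have the same graph and the same set of supports, so they represent a single dynamic regime in the sense of [6]. By Lemma 2.2, agreement of these data on three neurons means that no bifurcation is needed between generic networks. For large $n$, exponentially many can be needed. The constants in our construction are very large, and we do not know the smallest $n$ for which a regime is disconnected.
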